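\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.3cm,vmargin=3.2cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Worst-case samples for the Fourier computation of the distribution function of a linear mixture with continuous weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm in \cite{Pit19b} (arxiv.org/abs/1906.07186) approximates the distribution function of a linear mixture of $m$ independent draws from a finite sample, using $N$ values of the characteristic function. For weights drawn from a continuous distribution, we ask how large the error can be made by a sample that is chosen \emph{after} the weights. Among all samples in which every tight cluster holds a vanishing share of the observations, the largest uniform error is $(0.4023\ldots+o(1))^m$. This accuracy is reached with $N$ polynomial in $m$. The rate stays the same up to $N=e^{0.435m}$ and then improves along an explicit curve. For samples of fixed size $n$ without rational relations, the rates are $L^\sigma$ norms of the mean of $n$ random unit vectors in the plane. Almost every sample has the $L^1$ rate, the worst have the $L^{n-1}$ rate, and those at least as bad as the $L^\sigma$ rate form a set of Hausdorff codimension $\sigma-1$.
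\end{abstract}

\noindent\textbf{AMS 2010 Subject Classification:} 62G09, 60E10, 11K55

\section{Introduction}

Many bootstrap estimates are linear in the resampled values. The residual bootstrap for the slope of a regression line is an example. Up to location and scale, its replicate is a mixture $Z=\sum_{j=1}^m a_jX^{[j]}$, where the weights $a_j$ come from the regressor and the $X^{[j]}$ are drawn independently from a sample $X_1,\dots,X_n$ of residuals. The distribution function of $Z$ has up to $n^m$ steps, so in practice it has to be approximated.

Pitschel \cite{Pit19a,Pit19b} does this deterministically, with a Fourier series truncated at a resolution $N$. He gives an error bound of order $N^{-1/2}$ in terms of a concentration constant of $Z$, and warns that this constant is very large for regular samples, such as integer ones. For equal weights the obstacle is real. A fixed integer sample gives $Z$ atoms of order $m^{-1/2}$, and no resolution brings the uniform error below that order. Among the open points of \cite{Pit19b} is the use of the algorithm with continuously valued factors.

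This suggests the question treated here: \emph{if the weights are continuously distributed, is there still a bad sample, and how bad is the worst one?} The sample must be allowed to depend on the weights, since regression residuals do. The main answer is Theorem \ref{thm:worst} in section \ref{sec:worst}. Almost every sequence of weights makes the error exponentially small for all non-degenerate samples at once, and for spread-out samples the worst-case rate is found exactly as a function of the resolution. Integer samples turn out to be harmless. The worst rate is approached by exponentially small perturbations of ordinary samples. Theorem \ref{thm:fixed} measures, at fixed sample size, how many samples there are of each degree of badness.

The closest earlier results concern normal and Edgeworth approximation. Klartag and Sodin \cite{KS12} showed that typical weights improve the Berry--Esseen rate to $1/m$, and gave weights that do so for all laws with a bounded fourth moment. See \cite{BCG18,Bob19} for further results on typical weighted sums and their link with Diophantine approximation. For equal weights and a typical law with $n$ atoms, Dolgopyat and Fernando \cite{DF23} found that the Edgeworth error has order $m^{-(n-1)/2}$. These rates are polynomial in $m$. Exponentially fine information is available for two-valued samples, where $Z$ is a random subset sum \cite{BCP01}, but then there is nothing to choose in the position of the values. On the algorithmic side, Bertsimas and Sturt \cite{BS20} prove hardness of the exact bootstrap of the mean and give an approximation scheme whose cost is polynomial in the inverse accuracy. We know of no earlier exponential rate for the worst law chosen after the weights.

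Two ideas are borrowed from the theory of random linear codes. Passing to a subfamily without linear relations goes back to Zyablov and Pinsker \cite{ZP81}. Testing all linear projections of a configuration in a second moment argument is the method of \cite{MRRSW20}. The dimension formula is modelled on the Jarn\'ik--Besicovitch theorem.

Section \ref{sec:setting} fixes the notation, and section \ref{sec:elem} relates the error to the characteristic function. Section \ref{sec:results} contains the results. The construction of bad samples is carried out in the appendices.

\section{Setting and definitions}\label{sec:setting}

Write $e(t)=\exp(2\pi\mathrm{i}t)$ and $\T=\R/\Z$. Integrals and norms $\|\cdot\|_\sigma$ on $\T^d$ refer to the uniform distribution. Vectors are measured in the maximum norm $|\cdot|$.

Let $X=(X_1,\dots,X_n)$ be a non-constant sample, normalized to have minimum $0$ and maximum $1$. Let $X^{[1]},\dots,X^{[m]}$ be independent draws from it, and let $F_Z$ be the distribution function of $Z=\sum_j a_jX^{[j]}$, given sample and weights. The range of $Z$ has length $\sum_j|a_j|$. Fix $\kappa>1$ and set
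\[
T=\kappa\sum_{j=1}^m|a_j|,\qquad \phi(\nu)=\frac1n\sum_{i=1}^n e(-X_i\nu),\qquad G(\nu)=\prod_{j=1}^m\phi(a_j\nu),\qquad g_k=G(k/T).
\]
Let $I=[x_0,x_0+T]$ contain the values of $Z$ in its interior. The function evaluated by Algorithm 2 of \cite{Pit19b} is
\[
\tilde F_N(x)=\frac{x-x_0}{T}+\sum_{0<|k|<N}g_k\,\frac{e(kx/T)-e(kx_0/T)}{2\pi\mathrm{i}k}.
\]
Its error $\err_m(X)$ is the supremum of $|\tilde F_N-F_Z|$ over the continuity points of $F_Z$ in $I$. Our bounds hold for every choice of $x_0$, so the normalization of $X$ loses nothing.

Except in section \ref{sec:any}, the weights $a_1,a_2,\dots$ are i.i.d.\ with a bounded density on $[-1,1]$, and ``almost surely'' refers to them. In particular $1\le T\le\kappa m$ for large $m$. We fix resolutions $N=N_m$ and lengths $\ell_m>0$ with
\begin{equation}\label{eq:regime}
\ell_m\to0,\qquad \log\ell_m=o(m),\qquad N_m\ell_m/m\to\infty,\qquad m^{-1}\log N_m\to\alpha\in[0,\infty),
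\end{equation}
and put $\lambda_m=\ell_m/(2\kappa m)$. An example with $\alpha=0$ is $\ell_m=1/m$, $N_m=m^3$. A sample is \emph{$q$-spread} if no closed interval of length $\ell_m$ contains more than a fraction $q$ of it. The quantity of interest is
\[
\err_m^*(q)=\sup\{\err_m(X):\ X\text{ is a $q$-spread sample, of any size}\}.
\]

Let $I_0$ be the modified Bessel function and $J(r)=\sup_{\tau\ge0}(\tau r-\log I_0(\tau))$. The function $J$ is smooth and strictly convex on $[0,1)$ and increases from $0$ to $\infty$. Define
\begin{equation}\label{eq:R}
R(\alpha)=\max\{r e^{-J(r)}:\ J(r)\ge\alpha\}.
\end{equation}
The unconstrained maximum is at the root $r_0$ of $rJ'(r)=1$. With $\alpha_0=J(r_0)=0.435\ldots$ this gives
\[
R(\alpha)=\min_{\tau>0}\frac{I_0(\tau)}{e\tau}=0.4023\ldots\quad(\alpha\le\alpha_0),\qquad\quad R(\alpha)=e^{-\alpha}J^{-1}(\alpha)\quad(\alpha\ge\alpha_0).
\]
Let $r_\alpha$ be the maximizer in \eqref{eq:R} and $\mu_\alpha=r_\alpha J'(r_\alpha)\ge1$. Since $\mu_\alpha=1$ or $J(r_\alpha)=\alpha$,
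\begin{equation}\label{eq:Rdual}
R(\alpha)=e^{-\alpha(1-1/\mu_\alpha)}\,r_\alpha e^{-J(r_\alpha)/\mu_\alpha}.
\end{equation}

Finally, for $\theta\in\T^d$ put
\[
h_d(\theta)=\frac{|1+e(\theta_1)+\dots+e(\theta_d)|}{d+1}.
\]
For uniform $\theta$ this is distributed as the length of the mean of $d+1$ independent uniform unit vectors in the plane. Its moments are studied in \cite{BNSW11}. For the probability density $f=h_d^\sigma/\|h_d\|_\sigma^\sigma$ let $H_{d,\sigma}=\int f\log f>0$ and $r_{d,\sigma}=\exp\int f\log h_d$. Then
\begin{equation}\label{eq:gibbs}
\|h_d\|_\sigma=r_{d,\sigma}\,e^{-H_{d,\sigma}/\sigma}.
\end{equation}
For $d\ge2$ we identify $\xi\in(0,1)^{d-1}$ with the sample $(0,\xi_1,\dots,\xi_{d-1},1)$ of size $d+1$. It has $|\phi(\nu)|=h_d(\nu x)$ with $x=(\xi,1)$. The set of $\xi$ for which the coordinates of $x$ are linearly independent over $\Q$ is denoted by $U_d$.

\section{Towards the error bounds: Elementary properties of $G$ and $h_d$}\label{sec:elem}

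The error is bounded above by block averages of $|g_k|$, and below by single values of $|G|$.

\begin{lemma}\label{lem:error}
Let the sample and the weights be arbitrary, with $T>0$, and put $A_K=K^{-1}\sum_{K\le k<2K}|g_k|$.

(i) For every integer $L\ge1$, with an absolute constant $C$,
\[
\err_m(X)\le C\log(2^LN)\Big(2^{-L}+\max_{K=N,2N,\dots,2^{L-1}N}A_K\Big).
\]

(ii) If $\nu T\ge2N$, then $|G(\nu)|\le C_\kappa\,\nu T\,\err_m(X)+C_{\kappa,p}(\nu T)^{-p}$ for every $p\geq1$.
\end{lemma}

\begin{proof}
(i) Let $M=2^LN$. First, $|\tilde F_N-\tilde F_M|\le\sum_{N\le k<M}|g_k|/k\le L\max A_K$. Next, as in \cite[Appendix B]{Pit19b}, at continuity points
\[
F_Z(x)-\tilde F_M(x)=\E\Big[S_M\Big(\frac{x-Z}T\Big)-S_M\Big(\frac{x_0-Z}T\Big)\Big],\qquad S_M(y)=\sum_{k\ge M}\frac{\sin2\pi ky}{\pi k},
\]
with the expectation over $Z$. The tail of this series satisfies the classical bound $|S_M(y)|\le C/(1+M\operatorname{dist}(y,\Z))$. Comparison with the Fej\'er kernel shows that $Z/T$ falls into any arc of $\T$ of length $1/M$ with probability at most
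\[
\frac CM\sum_{0\le k<M}|g_k|\le C(2^{-L}+\max A_K).
\]
Summing over $M$ such arcs costs a factor $C\log M$.

(ii) For $|k|\ge N$, the $k$th Fourier coefficient of $F_Z-\tilde F_N$ on $I$ is $g_k/(2\pi\mathrm{i}k)$. Hence $|g_k|\le2\pi|k|\err_m(X)$. Translate $Z$ so that $|Z/T|\le1/(2\kappa)$, which does not change $|G|$. Let $\omega$ be smooth, supported in $(-\frac12,\frac12)$, and equal to $1$ on $[-\frac1{2\kappa},\frac1{2\kappa}]$. Expanding $\omega(y)e(-\nu Ty)$ in a Fourier series and putting $y=Z/T$ gives
\[
G(\nu)=\sum_{k\in\Z}\hat\omega(\nu T-k)\,g_k .
\]
Since $\hat\omega$ decreases rapidly, the terms with $|k|\ge N$ and with $|k|<N$ give the two summands.
\end{proof}

We always use (i) with $L=wm$, where the integer $w$ is so large that $2^{-w}$ lies below the rate to be proved. It then suffices to bound $A_K$ for $O(m)$ values of $K$ in a range $N\le K\le e^{C_0m}$.

Call $s\in\R^d$ \emph{$(D,B)$-free} if $|\ip cs|\ge B$ for all $c\in\Z^d$ with $0<|c|\le D$.

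\begin{lemma}\label{lem:equi}
Let $h$ be continuous on $\T^d$ and $\eps>0$. For all sufficiently large $D$ and $B$, every $(D,B)$-free $s$ and every $\theta\in\T^d$ satisfy $|\E\,h(\theta+a_1s)-\int h|\le\eps$.
\end{lemma}

\begin{proof}
Approximate $h$ uniformly by a trigonometric polynomial, and use that $\chi(t)=\E\,e(a_1t)$ tends to $0$ as $|t|\to\infty$.
\end{proof}

\begin{lemma}\label{lem:norms}
We have $\|h_d\|_1\le\|h_d\|_2=(d+1)^{-1/2}$. If $\mu>0$ and $rJ'(r)=\mu$, then as $d\to\infty$
\[
\|h_d\|_{\mu d}\to re^{-J(r)/\mu},\qquad r_{d,\mu d}\to r,\qquad H_{d,\mu d}/d\to J(r).
\]
\end{lemma}

\begin{proof}
The $L^2$ norm comes from Parseval's identity. By Cram\'er's theorem, the mean of uniform unit vectors satisfies a large deviation principle in the plane with rate $J(|z|)$. Varadhan's lemma gives
\[
d^{-1}\log\textstyle\int h_d^{\mu d}\ \to\ \max_{t}\,(\mu\log t-J(t))=\mu\log r-J(r).
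\]
The left side is convex in $\mu$ and the limit is differentiable, so the derivatives converge. This says $\log r_{d,\mu d}\to\log r$. The last limit follows from \eqref{eq:gibbs}.
\end{proof}

\section{Uniform estimates and asymptotic results}\label{sec:results}

A sample chosen after the weights can make one coefficient $g_k$ exceptionally large. Part (i) of the next theorem says how large. Part (ii) says that, at exponential scale, nothing more is gained by aiming at many coefficients at once.

\begin{theorem}\label{thm:ray}
Let $h>0$ be Lipschitz on $\T^d$, and put $\Pi(s)=\prod_{j=1}^mh(a_js)$ for $s\in\R^d$. Let $\sigma\ge1$ and $\eps,C_0>0$. There are constants $D,B$ such that almost surely, for all large $m$ and all integers $1\le K\le e^{C_0m}$, the following hold.

(i) With $Q$ running over the unit cubes of the integer grid in $[-2K,2K]^d$, and $\sup\emptyset=0$,
\[
\sum_Q\sup\{\Pi(s)^\sigma:\ s\in Q\text{ is $(D,B)$-free}\}\le e^{\eps m}K^d\|h\|_\sigma^{\sigma m}.
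\]

(ii) For every $(D,\lambda_m)$-free $y\in[-1,1]^d$,
\[
\sum_{K\le k<2K}\Pi(ky)\le e^{\eps m}\Big(K\|h\|_1^m+\max_{K\le k<2K}\Pi(ky)\Big).
\]

(iii) For every such $y$, if $K\ge N_m$,
\[
\frac1K\sum_{K\le k<2K}\Pi(ky)\le e^{2\eps m}\Big(\|h\|_1^m+K^{d/\sigma-1}\|h\|_\sigma^m\Big).
\]
\end{theorem}

\begin{proof}
Since $\log h$ is Lipschitz and $|a_j|\le1$,
\begin{equation}\label{eq:lip}
\Pi(s)\le C\,\Pi(s')\qquad\text{if }|s-s'|\le2/m.
\end{equation}
Fix an integer $p$ with $p\eps/2\ge(d+1)C_0+1$. Apply Lemma \ref{lem:equi} on $\T^d$ and on $\T^{pd}$ to choose $D,B$ such that
\begin{equation}\label{eq:two}
\E\,h(a_1s)^\sigma\le e^{\eps/2}\|h\|_\sigma^\sigma,\qquad \E\prod_{l=1}^ph(a_1s_l)\le2\|h\|_1^p
\end{equation}
whenever $s\in\R^d$, respectively $(s_1,\dots,s_p)\in\R^{pd}$, is $(D,B)$-free.

(i) Divide $[-2K,2K]^d$ into cubes of side $1/m$, and pick a free point in each cube that contains one. By \eqref{eq:lip} and \eqref{eq:two}, the left side has expectation at most $C(Km)^de^{\eps m/2}\|h\|_\sigma^{\sigma m}$. Markov's inequality and the Borel--Cantelli lemma give the bound, with a factor $2^{-d}$ to spare, for the $O(m)$ powers of two up to $2e^{C_0m}$. The left side increases with $K$, so the other $K$ follow.

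(ii) First fix $K$ and $y$. Denote the sum by $S$ and the maximum by $\Pi^*$. Call a tuple $(k_1,\dots,k_l)$ of integers from $[K,2K)$ good if $(k_1y,\dots,k_ly)$ is $(D,B)$-free. Suppose that $l\le p$ and that $(k_1,\dots,k_{l-1})$ is good or empty. If appending $k_l$ gives a tuple that is not good, then
\[
\Big|k_l\ip{c_l}y+\sum_{i<l}k_i\ip{c_i}y\Big|<B
\]
for some integer vectors $c_i$ with $|c_i|\le D$ and $c_l\ne0$. Since $|\ip{c_l}y|\ge\lambda_m$, this happens for at most
\[
\Gamma=(2D+1)^{pd}(2B/\lambda_m+1)=e^{o(m)}
\]
values of $k_l$. Summing over one index at a time, we get
\[
\Sigma:=\sum_{(k_1,\dots,k_p)\text{ good}}\ \prod_{l=1}^p\Pi(k_ly)\ \ge\ \max(S-\Gamma\Pi^*,0)^p .
\]
By \eqref{eq:two}, $\E\Sigma\le2^mK^p\|h\|_1^{pm}$. Therefore
\begin{equation}\label{eq:S}
S\le\Gamma\Pi^*+e^{\eps m/2}K\|h\|_1^m
\end{equation}
except with probability $(2e^{-p\eps/2})^m$.

Now take a net of mesh $e^{-C_0m}/m$ inside the set of admissible $y$. There are at most $Cm^de^{(d+1)C_0m}$ pairs of a value $K$ and a net point. So \eqref{eq:S} holds for all of them, except with the summable probability $Cm^d(2/e)^m$. By \eqref{eq:lip} it extends to all $y$ at the cost of a constant factor.

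(iii) By \eqref{eq:regime}, $N_m\lambda_m\to\infty$, so the points $ky$ are $(D,B)$-free. Bound the maximum in (ii) by (i).
\end{proof}

The counterpart of this theorem is the existence of bad samples close to a prescribed one. It is proved in appendix \ref{app:bad}.

\begin{lemma}\label{lem:bad}
Let $d\ge2$, $\xi\in U_d$, $\sigma\ge1$ and $\eps>0$. Suppose that
\[
\beta>\alpha,\qquad 0\le\beta'<\beta,\qquad \beta+(d-1)\beta'>H_{d,\sigma}.
\]
Almost surely, for all large $m$ there is $\xi^*$ with $|\xi^*-\xi|\le e^{-(\beta-\beta')m}$ such that
\[
\err_m(\xi')\ge\big(e^{-\beta-\eps}r_{d,\sigma}\big)^m\qquad\text{whenever }|\xi'-\xi^*|\le m^{-7d}e^{-\beta m}.
\]
If $\beta'=0$, one can take $\xi^*=\xi$.
\end{lemma}

\subsection{The worst sample}\label{sec:worst}

\begin{theorem}\label{thm:worst}
Assume \eqref{eq:regime}. Almost surely the following hold.

(i) For $0<q<1$ and $b=(1-q)/2$, \ $\limsup_m\err_m^*(q)^{1/m}\le e^{-b}I_0(b)<1$.

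(ii) For $0<q<1$, \ $\liminf_m\err_m^*(q)^{1/m}\ge R(\alpha)$.

(iii) $\lim_{q\to0}\limsup_m\err_m^*(q)^{1/m}=R(\alpha)$.
\end{theorem}

\begin{proof}
By monotonicity, countably many $q$ suffice. For the upper bounds, fix weights for which the conclusions of Theorem \ref{thm:ray} hold, with the parameters named below. Let $X$ be any $q$-spread sample, and let $Y_0,Y_1,\dots$ be independent draws from it.

(i) The event $|Y_1-Y_0|>\ell_m/2$ has probability at least $1-q$. Let $\E'$ be the expectation conditional on it. On this event $y=(Y_1-Y_0)/T$ is $(D,\lambda_m)$-free for every $D$. We have
\[
\log|\phi(\nu)|\le-\tfrac12\big(1-|\phi(\nu)|^2\big)\le-b\,\E'\big[1-\cos2\pi\nu(Y_1-Y_0)\big].
\]
Take $h(\theta)=\exp(-b(1-\cos2\pi\theta))$, for which $\|h\|_1=e^{-b}I_0(b)$. Jensen's inequality gives $|g_k|\le\E'\Pi(ky)$. Now apply Theorem \ref{thm:ray}(iii) with $d=\sigma=1$ and Lemma \ref{lem:error}(i), and let $\eps\to0$.

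(ii) Let $\eps>0$, $\sigma=\mu_\alpha d$, $\beta'=J(r_\alpha)+\eps$ and $\beta=\beta'+\eps$. By Lemma \ref{lem:norms}, for large $d$ the conditions of Lemma \ref{lem:bad} hold and $r_{d,\sigma}\ge e^{-\eps}r_\alpha$. Fix such a $d\ge1/q$ and any $\xi\in U_d$. The samples $\xi^*$ converge to $\xi$, which has $d+1$ distinct values, so they are eventually $q$-spread. Their error is at least $(e^{-4\eps}R(\alpha))^m$.

(iii) Fix $d$ and put $\eta=d^{-1/4}$. Apply Theorem \ref{thm:ray} with $h=h_d+\eta$, $\sigma=\mu_\alpha d$ and $\eps=\eta$. With the resulting $D$, let $q\le\frac12(2D+1)^{-d}$. Consider
\[
y=(Y_1-Y_0,\dots,Y_d-Y_0)/T\in[-1,1]^d .
\]
Let $c\in\Z^d$ have $c_i\ne0$. Given the other draws, the inequality $|\ip cy|<\lambda_m$ confines $Y_i$ to an interval of length at most $2\lambda_mT\le\ell_m$. It therefore has probability at most $q$. Hence $y$ is $(D,\lambda_m)$-free with probability at least $\frac12$. Let $\E'$ now be the expectation conditional on this event.

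The number $h_d(a_jky)$ is the modulus of the mean of $d+1$ independent unit complex numbers with expectation $\phi(a_jk/T)$. Consequently
\[
\E'\big|h_d(a_jky)-|\phi(a_jk/T)|\big|\le\sqrt{2/(d+1)}\le2\eta^2 .
\]
The function $\log(\,\cdot+\eta)$ has Lipschitz constant $1/\eta$ on $[0,\infty)$, so
\[
\log|\phi(a_jk/T)|\le\E'\log h(a_jky)+2\eta .
\]
Summing over $j$ and using Jensen's inequality gives $|g_k|\le e^{2\eta m}\E'\Pi(ky)$. By Theorem \ref{thm:ray}(iii) and $\mu_\alpha\ge1$,
\[
A_K\le e^{4\eta m}\Big((\|h_d\|_1+\eta)^m+N^{1/\mu_\alpha-1}(\|h_d\|_{\mu_\alpha d}+\eta)^m\Big)
\]
for $N\le K\le e^{C_0m}$, uniformly in $X$. By Lemma \ref{lem:norms} and \eqref{eq:Rdual}, the limit of the $m$th root of the right side tends to $R(\alpha)$ as $d\to\infty$. Lemma \ref{lem:error}(i) and part (ii) finish the proof.
\end{proof}

\begin{remark}
For large $m$, every non-constant sample of size $n$ is $(1-1/n)$-spread, so (i) covers all of them. For a fixed sample of $n$ distinct integers, Theorem \ref{thm:ray}(iii) applies with $d=\sigma=1$ and $h(\theta)=|n^{-1}\sum_ie(X_i\theta)|+\eta$. Letting $\eta\to0$ bounds the rate by $\int|n^{-1}\sum_ie(X_i\theta)|\,d\theta\le n^{-1/2}$. For the sample $1,\dots,n$ this integral is $O(n^{-1}\log n)$. Thus integer samples are far from the worst.
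\end{remark}

\begin{remark}
Regression with an intercept uses the centred weights $a_j-\bar a$. The upper bounds hold for these too. In Theorem \ref{thm:ray}, replace $\Pi(s)$ by the sum of $\prod_jh(\theta+a_js)$ over the $m^d$ points $\theta$ of a regular grid in $\T^d$. This sum dominates $\prod_jh((a_j-\bar a)s)$ up to a constant. As Lemma \ref{lem:equi} is uniform in $\theta$, the moment bounds change only by powers of $m$.
\end{remark}

\subsection{Samples of fixed size}

\begin{theorem}\label{thm:fixed}
Let $n=d+1\ge3$, $N_m/m\to\infty$ and $\log N_m=o(m)$. Put $\rho(\xi)=\limsup_m\err_m(\xi)^{1/m}$. Almost surely the following hold.

(i) For Lebesgue almost every $\xi$, \ $\err_m(\xi)^{1/m}\to\|h_d\|_1$.

(ii) For every $\xi\in U_d$, \ $\rho(\xi)\le\|h_d\|_d$. Equality holds on a dense $G_\delta$ set.

(iii) For $1\le\sigma\le d$, the set $\{\xi\in U_d:\rho(\xi)\ge\|h_d\|_\sigma\}$ has Hausdorff dimension $d-\sigma$.
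\end{theorem}

For three observations the typical rate is $0.524\ldots$ and the worst is $1/\sqrt3$. For five the worst is $45^{1/4}/5$. As $n$ grows, the typical rate tends to $0$ and the worst to $R(0)$.

\begin{proof}
Condition \eqref{eq:regime} holds with $\ell_m=(m/N_m)^{1/2}$ and $\alpha=0$. The norm $\|h_d\|_\sigma$ is continuous and strictly increasing in $\sigma$, so the parameters below may be restricted to countable dense sets.

\emph{Upper bounds.} Let $1\le\sigma\le d$ and $b>\|h_d\|_\sigma$. Choose $\eta,\eps>0$ such that $h=h_d+\eta$ satisfies $e^{4\eps}\|h\|_\sigma\le b$, and apply Theorem \ref{thm:ray}. Suppose that $\xi\in U_d$ and $\rho(\xi)>b$. The vector $y=(\xi,1)/T$ is $(D,\lambda_m)$-free for large $m$, and $|g_k|\le\Pi(ky)$. By Lemma \ref{lem:error}(i), for infinitely many $m$ one of the $O(m)$ blocks has $A_K\ge b^m$. By Theorem \ref{thm:ray}(ii), some $k$ in that block has
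\[
\Pi(ky)\ge Ke^{2\eps m}\|h\|_\sigma^m .
\]
By Theorem \ref{thm:ray}(i), at most $K^{d-\sigma}e^{-\eps m}$ unit cubes contain a $(D,B)$-free point with such a value. For $\sigma=d$ there is no such cube, which proves the inequality in (ii).

Let $\sigma<d$. The last coordinate of $ky$ is at least $K/T$. So the $\xi$ that lead to a given cube form a set of diameter at most $2T/K\le2\kappa m/K$. The $(d-\sigma)$th powers of these diameters, summed over cubes and blocks, total $O(m^de^{-\eps m})$. This is summable in $m$. Hence $\{\xi\in U_d:\rho(\xi)>b\}$ has $(d-\sigma)$-dimensional Hausdorff measure zero. This gives the upper bound in (iii) and, for $\sigma=1$, that in (i).

\emph{Lower bounds.} Lemma \ref{lem:bad} with $\sigma=1$, $\beta'=0$ and $\beta=H_{d,1}+\eps$, together with \eqref{eq:gibbs} and Fubini's theorem, completes (i). Now let $1<\sigma\le d$, write $H=H_{d,\sigma}$, and take
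\[
\beta=\frac H\sigma+\eps,\qquad\beta'=\frac{\sigma-1}{d-1}\cdot\frac H\sigma,\qquad\delta_m=m^{-7d}e^{-\beta m},\qquad\Delta_m=e^{-(\beta-\beta')m}.
\]
Enumerate the rational affine hyperplanes of $\R^{d-1}$. Let $\mathcal Q_m$ consist of those closed cubes of the grid of mesh $\delta_m$ which lie in $(0,1)^{d-1}$, miss the first $m$ hyperplanes, and satisfy $\err_m\ge(e^{-2\eps}\|h_d\|_\sigma)^m$ throughout. Let $W$ be the set of points covered by $\mathcal Q_m$ for infinitely many $m$. Then $W\subset U_d$, and $\rho\ge e^{-2\eps}\|h_d\|_\sigma$ on $W$.

Since $\sum m\Delta_m<\infty$, almost every $\xi$ is eventually farther than $2\Delta_m$ from the first $m$ hyperplanes. By Lemma \ref{lem:bad}, \eqref{eq:gibbs} and Fubini's theorem, almost every $\xi$ is therefore within $\Delta_m$ of a cube of $\mathcal Q_m$ for all large $m$. In particular $W$ contains a dense $G_\delta$ set. Taking $\sigma=d$ and intersecting over $\eps\to0$ completes (ii).

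For (iii) we use the mass transference principle \cite[Theorem 2]{BV06} in the following form. Let cubes in $(0,1)^{d-1}$ have sides $\delta\to0$, and let $0<t<d-1$. If almost every point of $(0,1)^{d-1}$ lies in infinitely many of the concentric cubes of side $\delta^{t/(d-1)}$, then the points lying in infinitely many of the original cubes form a set of dimension at least $t$. Here this applies to every $t<(d-1)(1-\beta'/\beta)$, so $\dim W\ge d-\sigma$. If $1\le\sigma'<\sigma$ and $\eps$ is small, then $\rho\ge\|h_d\|_{\sigma'}$ on $W$. Letting $\sigma\downarrow\sigma'$ gives the lower bound at each $\sigma'<d$. At $\sigma'=d$ the set is non-empty by (ii).
\end{proof}

\subsection{Arbitrary weights}\label{sec:any}

No choice of weights makes the worst-case error smaller than exponential.

\begin{theorem}\label{thm:any}
Assume \eqref{eq:regime} with $\alpha=0$, and let $0<q<1$. For all large $m$ and all real weights $a_1,\dots,a_m$, not all zero, $\err_m^*(q)\ge6^{-m}$.
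\end{theorem}

\begin{proof}
Scale the weights so that $\max|a_j|=1$. Fix $n\ge1/q$, a number $\eps>0$ with $4\sqrt2\,e^{2\eps}<6$, and a large integer $b$. Let $b^L$ be the least power of $b$ above $(4e^\eps)^m$. By the pigeonhole principle there is a set $S\subset\{0,\dots,b^L-1\}$ with $|S|\ge e^{\eps m}$ such that, for each $j$, the points $a_je^{\eps m}s$, $s\in S$, lie in one arc of $\T$ of length $\frac14$.

If $b$ is large enough, then $(2n)^L<|S|$ for large $m$. So some node in the tree of base-$b$ expansions of $S$, read from the leading digit, has at least $2n$ children. Taking one element under every second child gives $n$ elements of $S$ whose gaps are at least $1/b$ times their range. After normalization they form a $q$-spread sample. Let $\nu$ be $e^{\eps m}$ times that range. Then $e^{\eps m}\le\nu\le b(4e^{2\eps})^m$, and $|\phi(a_j\nu)|\ge\cos(\pi/4)$ for all $j$. Lemma \ref{lem:error}(ii) with large $p$ gives the claim.
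\end{proof}

\section{Conclusion}

With continuously distributed weights, a polynomial resolution makes the algorithm exponentially accurate for all non-degenerate samples simultaneously, even when the sample is computed from the weights. The worst-case rate has been determined for spread-out samples, and for rationally independent samples of each fixed size. The statements are asymptotic in $m$ and assume exact arithmetic.

Two questions remain open. We do not know whether specially designed weights can lower the base $0.4023\ldots$; Theorem \ref{thm:any} shows only that it cannot fall below $1/6$. We also do not know whether the bound in Theorem \ref{thm:fixed}(ii) holds for all samples with $n$ distinct values, including those with rational relations.

\appendix
\section{Entropy background for the proof of Lemma \ref{lem:bad}}

Let $f$ be a smooth positive probability density on $\T^d$ that is a function of $h_d$, and put $H=\int f\log f$. For a subspace $V\subset\Q^d$, let $f_V$ be the part of the Fourier series of $f$ with frequencies in $V$. It is the average of the translates of $f$ by the subtorus annihilating $V\cap\Z^d$. So $f_V$ is a probability density, with the same lower bound and the same derivative bounds as $f$. Put
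\[
H(V)=\textstyle\int f_V\log f_V=\int f\log f_V .
\]

\begin{lemma}\label{lem:entropy}
$H(V)\le H\dim V/d$ for every $V$.
\end{lemma}

\begin{proof}
Let $V,W$ be subspaces. The function $f_V/f_{V\cap W}$ has its frequencies in $V$. Its integral against $f_W$ thus equals its integral against $f_{V\cap W}$, which is $1$. By Jensen's inequality,
\[
H(V)+H(W)-H(V\cap W)-H(V+W)=\int f_{V+W}\log\frac{f_Vf_W}{f_{V\cap W}f_{V+W}}\le0 .
\]
So $\Phi(V)=H(V)-H\dim V/d$ satisfies $\Phi(V+W)+\Phi(V\cap W)\ge\Phi(V)+\Phi(W)$.

Regard $\T^d$ as $\T^{d+1}$ modulo the diagonal. Permutations of the $d+1$ coordinates preserve $h_d$, and hence $\Phi$. On the frequencies $\Q^d$ they act by the standard representation of the symmetric group, which is irreducible.

Suppose that $\Phi(V)>0$, with $\dim V$ minimal. Then $V\ne0$, so the images $V_1,V_2,\dots$ of $V$ under the permutations span $\Q^d$. For any $W$ and $i$, minimality gives $\Phi(W\cap V_i)\le\Phi(V_i)$, and therefore $\Phi(W+V_i)\ge\Phi(W)$. Adding the $V_i$ one at a time yields $0=\Phi(\Q^d)\ge\Phi(V)>0$, a contradiction.
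\end{proof}

The last step is the familiar argument by which an irreducible symmetry forces semistability.

\section{Construction of bad samples}\label{app:bad}

\subsection{Overview}

We prove Lemma \ref{lem:bad}. Take $f$ proportional to $(h_d^2+\eta)^{\sigma/2}$. The function $\log h_d$ is integrable, so by dominated convergence we can fix $\eta>0$ with
\begin{equation}\label{eq:f}
H=\textstyle\int f\log f<\beta+(d-1)\beta',\qquad\int f\log h_d>\log r_{d,\sigma}-\eps/4 .
\end{equation}
Put $x=(\xi,1)$, $K=e^{\beta m}$, $K'=e^{\beta'm}$, and
\[
\Omega=\{tx+(u,0):\ t\in\Z,\ K\le t\le(1+1/m)K,\ \ u\in\Z^{d-1},\ 0\le u_i<K'\}.
\]
Uniformly on $\Omega$ we have $s/K\to x$. So for any fixed $D,B$, all points of $\Omega$ are eventually $(D,B)$-free. We first find $s\in\Omega$ for which the points $a_js$ behave like a sample from $f$. We then move $s$ slightly to avoid the zeros of $h_d$.

\subsection{A second moment estimate}

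\begin{lemma}\label{lem:second}
For every continuous $\Lambda:\T^d\to\R$, almost surely
\[
\liminf_{m\to\infty}\ \max_{s\in\Omega}\ \frac1m\sum_{j=1}^m\Lambda(a_js)\ge\int f\Lambda .
\]
\end{lemma}

\begin{proof}
Fix $\delta>0$. Put $\psi_V=f/\sqrt{f_V}$. Then $\psi_{\{0\}}=f$ and $\int f\log\psi_V=H-H(V)/2$. The part of $\psi_V$ with frequencies in $V$ is $\sqrt{f_V}$, so
\begin{equation}\label{eq:pars}
\sum_{c\in V\cap\Z^d}|\hat\psi_V(c)|^2=1 .
\end{equation}
The derivatives of $\psi_V$ are bounded uniformly in $V$. Hence there is $D$ such that, for all $V$, the sum of $|\hat\psi_V(c)\hat\psi_V(c')|$ over $\max(|c|,|c'|)>D$ is at most $\delta/2$. Let $\mathcal V$ be the finite family of subspaces spanned by integer vectors with $|c|\le D$, including $\{0\}$.

For $s\in\Omega$, let $\mathcal A_s$ be the event that $|m^{-1}\sum_jg(a_js)-\int fg|\le\delta$ for $g=\Lambda$ and for all $g=\log\psi_V$, $V\in\mathcal V$. All estimates below are for large $m$ and uniform on $\Omega$.

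\emph{One point.} Tilt the law of each $a_j$ by the factor $f(a_js)/\E f(a_1s)$. By Lemma \ref{lem:equi}, $\E f(a_1s)\to1$ and the tilted mean of $g(a_1s)$ tends to $\int fg$. By Chebyshev's inequality, $\mathcal A_s$ has tilted probability tending to $1$. On $\mathcal A_s$ we have $\prod_jf(a_js)\le e^{(H+\delta)m}$. Therefore
\begin{equation}\label{eq:one}
\Prob(\mathcal A_s)\ge e^{-(H+2\delta)m}.
\end{equation}

\emph{Two points.} For $s,s'\in\Omega$, let $V=V(s,s')\in\mathcal V$ be spanned by the $c\in\Z^d$ with $|c|\le D$ and $|\ip c{s-s'}|\le m$. We have
\[
\E\,\psi_V(a_1s)\psi_V(a_1s')=\sum_{c,c'}\hat\psi_V(c)\overline{\hat\psi_V(c')}\,\chi\big(\ip cs-\ip{c'}{s'}\big).
\]
Consider the terms with $|c|,|c'|\le D$. If $c\ne c'$, the argument of $\chi$ is $K(\ip{c-c'}x+o(1))$, and $\ip{c-c'}x\neq0$. If $c=c'\notin V$, its modulus exceeds $m$. In both cases the term tends to $0$. By \eqref{eq:pars}, the whole sum is at most $1+\delta$. Markov's inequality for $\prod_j\psi_V(a_js)\psi_V(a_js')$ gives
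\begin{equation}\label{eq:pair}
\Prob(\mathcal A_s\cap\mathcal A_{s'})\le e^{-(2H-H(V)-3\delta)m}.
\end{equation}

\emph{Counting pairs.} Fix $s$, and $V\in\mathcal V$ of dimension $v\ge1$. If $V(s,s')=V$, the orthogonal projection of $s-s'$ on the real span of $V$ is $O(m)$. The vector $x$ and the first $d-1$ coordinate vectors form a basis of $\R^d$. The projection of $x$ is not zero, because $\xi\in U_d$. So $x$ and some $v-1$ of these coordinate vectors project to a basis of the span. Once the other $d-v$ parameters $u_i$ of $s'$ are given, $t$ and the remaining $v-1$ parameters are determined up to $O(m)$. The proportion of $s'\in\Omega$ with $V(s,s')=V$ is thus at most $e^{-(\beta+(v-1)\beta')m+o(m)}$. By $\beta\ge\beta'$, \eqref{eq:f} and Lemma \ref{lem:entropy},
\[
\beta+(v-1)\beta'\ \ge\ \frac vd\big(\beta+(d-1)\beta'\big)\ \ge\ H(V).
\]
Together with \eqref{eq:pair} and $H(\{0\})=0$, this gives
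\[
\sum_{s,s'}\Prob(\mathcal A_s\cap\mathcal A_{s'})\le|\Omega|^2e^{-(2H-3\delta)m+o(m)}.
\]
By \eqref{eq:one} and the Cauchy--Schwarz inequality, $\Prob(\bigcup_s\mathcal A_s)\ge e^{-8\delta m}$.

\emph{Concentration.} Let $M_m$ be the maximum in the statement, and let $C>0$ bound $|\Lambda|$. Changing one weight changes $M_m$ by at most $2C/m$. The bounded differences inequality \cite{McD89} gives
\[
\Prob(|M_m-\E M_m|\ge z)\le2e^{-mz^2/(2C^2)}.
\]
We have shown that $M_m\ge\int f\Lambda-\delta$ with probability at least $e^{-8\delta m}$. Hence $\liminf\E M_m\ge\int f\Lambda-\delta-4C\sqrt\delta$. Let $\delta\to0$. By the same inequality, $M_m-\E M_m\to0$ almost surely.
\end{proof}

\subsection{Avoiding the zeros of $h_d$}

Nazarov's form of Tur\'an's lemma \cite{Naz94} states the following. If $p$ is a linear combination of $d+1$ exponentials with purely imaginary exponents, and $S\subset[-1,1]$ has measure $|S|>0$, then $\sup_{[-1,1]}|p|\le(C/|S|)^d\sup_S|p|$.

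The function $z\mapsto h_d(\theta+zx)$ is the modulus of such a $p$, with the distinct frequencies $0,x_1,\dots,x_d$. By compactness, its supremum on $[-1,1]$ is bounded below uniformly in $\theta$. So, with constants depending only on $x$,
\begin{equation}\label{eq:sub}
\big|\{z\in[-1,1]:h_d(\theta+zx)\le\delta\}\big|\le C\delta^{1/d}\qquad(\theta\in\T^d,\ \delta>0).
\end{equation}
It follows that the mean of $\log h_d(\theta+zx)$ over any subinterval of length $l$ is at least $\log(c_1l^d)$, for some $c_1>0$.

For $0<\gamma<1$ define the continuous function $\Lambda_\gamma=\log\max(h_d-7\gamma,\,c_1\gamma^{2d})$. Let $z$ be uniform on $[0,\gamma]$ and $0<|a|\le1$. The preceding bound, and the inequality $h_d(\theta+azx)\ge h_d(\theta)-7\gamma$, give
\begin{equation}\label{eq:avg}
\E_z\log h_d(\theta+azx)\ge\Lambda_\gamma(\theta)-d\log^+(\gamma/|a|).
\end{equation}
As $\gamma\to0$ we have $\Lambda_\gamma\to\log h_d$ pointwise, and $\Lambda_\gamma\ge2d\log h_d-C$ uniformly in $\gamma$. Also $\E\log^+(\gamma/|a_1|)=O(\gamma)$, since the density is bounded. By Fatou's lemma and \eqref{eq:f}, we can fix $\gamma$ with
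\[
\textstyle\int f\Lambda_\gamma-d\,\E\log^+(\gamma/|a_1|)>\log r_{d,\sigma}-\eps/3 .
\]
By Lemma \ref{lem:second}, \eqref{eq:avg} and the strong law of large numbers, almost surely for all large $m$ there is $s=tx+(u,0)\in\Omega$ with
\begin{equation}\label{eq:mean}
\E_z\ \frac1m\sum_{j=1}^m\log h_d\big(a_j(s+zx)\big)\ge\log r_{d,\sigma}-\eps/3 .
\end{equation}

By the Borel--Cantelli lemma, $\min_{j\le m}|a_j|\ge m^{-2}$ for large $m$. By \eqref{eq:sub}, the $z$ for which some $h_d(a_j(s+zx))$ is below $m^{-4d}$ then have probability $O(1/m)$. The integrand in \eqref{eq:mean} is not positive, so its mean over the remaining $z$ is at least $\log r_{d,\sigma}-\eps/3-O(1/m)$. Hence there is a $z$ for which $s^*=s+zx$ satisfies
\[
\prod_{j=1}^m h_d(a_js^*)\ge\big(e^{-\eps/2}r_{d,\sigma}\big)^m,\qquad\min_{j\le m}h_d(a_js^*)\ge m^{-4d}.
\]

Put $\nu=t+z\in[K,2K]$ and $\xi^*=\xi+u/\nu$, so that $s^*=\nu(\xi^*,1)$. Then $|\xi^*-\xi|\le K'/K$, and $u=0$ if $\beta'=0$. Let $|\xi'-\xi^*|\le m^{-7d}/K$. Replacing $s^*$ by $\nu(\xi',1)$ changes each factor by a relative amount $O(m^{-3d})$. So the sample $\xi'$ has
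\[
|G(\nu)|\ge\tfrac12\big(e^{-\eps/2}r_{d,\sigma}\big)^m .
\]
Finally $\nu T=e^{\beta m+o(m)}\ge2N$, because $\beta>\alpha$. Lemma \ref{lem:error}(ii), with $p$ so large that its last term is negligible, gives $\err_m(\xi')\ge(e^{-\beta-\eps}r_{d,\sigma})^m$. This proves Lemma \ref{lem:bad}. \qed

\begin{thebibliography}{MRRSW20}

\bibitem[BCG18]{BCG18} S.~G. Bobkov, G.~P. Chistyakov and F.~G\"otze. Berry--Esseen bounds for typical weighted sums. \emph{Electron. J. Probab.} 23, 2018. arXiv:1709.06848.

\bibitem[BCP01]{BCP01} C.~Borgs, J.~Chayes and B.~Pittel. Phase transition and finite-size scaling for the integer partitioning problem. \emph{Random Structures Algorithms} 19, 2001.

\bibitem[BNSW11]{BNSW11} J.~M. Borwein, D.~Nuyens, A.~Straub and J.~Wan. Some arithmetic properties of short random walk integrals. \emph{Ramanujan J.} 26, 2011.

\bibitem[Bob19]{Bob19} S.~G. Bobkov. Khinchine's theorem and Edgeworth approximations for weighted sums. \emph{Ann. Statist.} 47, 2019.

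\bibitem[BS20]{BS20} D.~Bertsimas and B.~Sturt. Computation of exact bootstrap confidence intervals: complexity and deterministic algorithms. \emph{Oper. Res.} 68, 2020.

\bibitem[BV06]{BV06} V.~Beresnevich and S.~Velani. A mass transference principle and the Duffin--Schaeffer conjecture for Hausdorff measures. \emph{Ann. of Math.} 164, 2006.

\bibitem[DF23]{DF23} D.~Dolgopyat and K.~Fernando. An error term in the central limit theorem for sums of discrete random variables. \emph{Int. Math. Res. Not.}, 2023.

\bibitem[KS12]{KS12} B.~Klartag and S.~Sodin. Variations on the Berry--Esseen theorem. \emph{Theory Probab. Appl.} 56, 2012.

\bibitem[McD89]{McD89} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, Cambridge University Press, 1989.

\bibitem[MRRSW20]{MRRSW20} J.~Mosheiff, N.~Resch, N.~Ron-Zewi, S.~Silas and M.~Wootters. LDPC codes achieve list decoding capacity. In \emph{Proc. FOCS}, 2020.

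\bibitem[Naz94]{Naz94} F.~L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{St. Petersburg Math. J.} 5, 1994.

\bibitem[Pit19a]{Pit19a} T.~Pitschel. Deterministic bootstrapping for a class of bootstrap methods. arXiv:1903.10816, 2019.

\bibitem[Pit19b]{Pit19b} T.~Pitschel. Efficient computation of the cumulative distribution function of a linear mixture of independent random variables. arXiv:1906.07186, 2019.

\bibitem[ZP81]{ZP81} V.~V. Zyablov and M.~S. Pinsker. List concatenated decoding. \emph{Problemy Peredachi Informatsii} 17, 1981.

\end{thebibliography}

\end{document}
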